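# Output-Sensitive Inexact Cutting-Plane Algorithm for Stochastic Quadratic Programming with a Fixed Number of Random Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two-stage stochastic convex quadratic programs whose second-stage right-hand side and variable bounds are affine functions of a fixed number of random variables. We assume deterministic matrices and costs, a recourse matrix of full row rank, relatively complete recourse, and efficiently computable moments of order at most two on polyhedra. Let $K$ be the number of active-set partitions that are optimal with positive probability at *one optimal first-stage decision*. We give a randomized algorithm that returns a solution together with bounds proving that it is $\varepsilon$-optimal. The expected number of subproblems it solves is $K$ times a polynomial in $\log(1/\varepsilon)$ and the size of the deterministic data. The bound does not otherwise depend on the number of scenarios. It holds even when every nonoptimal decision requires exponentially many partitions. The expected running time is polynomial in $K$, the input size and $\log(1/\varepsilon)$. With one random variable it is linear in $K$, and this exponent cannot be lowered unless the randomized strong exponential time hypothesis fails.

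## 1 Introduction

The subject of this paper is the two-stage stochastic quadratic program (2-SQP)

$$f^*:=\min_{x\in\mathcal X}\ f(x):=f_0(x)+\mathbb E[h(x,\tilde\omega)], \tag{1a}$$

where $f_0(x)=\frac12x^\top Px+c^\top x$ and $\mathcal X=\{x\in\mathbb R^{n_1}:Ax=b,\ \underline x\le x\le\bar x\}$. The recourse function is the value of a quadratic program (QP):

$$\begin{aligned}h(x,\omega):=\min\ & g_P(y):=\tfrac12y^\top Qy+d^\top y\\ \text{subject to } & Dy=\xi(\omega)-Cx,\quad \underline y(\omega)\le y\le\bar y(\omega),\quad y\in\mathbb R^{n_2}.\end{aligned} \tag{1b}$$

The random vector $\tilde\omega$ has a fixed number $p$ of components, and $\xi,\underline y,\bar y$ are affine. The dimensions $n_1$ and $n_2$ are unrestricted. Two-stage linear programs are the case $P=0$, $Q=0$.

Decomposition methods spend most of their effort on (1b), and there is a long tradition of reusing its solutions. Examples are the bunching of Wets [23], stochastic decomposition [13], and inexact bundle methods [6, 19]. Fadavi and Gangammanavar [8] bring this idea to 2-SQP by storing *partitions* of the variables into active and inactive sets. Each partition gives an affine formula that solves (1b) on a polyhedron. In one of their experiments, 28 partitions serve 1000 scenarios. Their analysis is asymptotic, and they leave stopping rules and convergence rates for future work.

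This suggests a basic question. *If few partitions are needed at the solution, can the problem be solved with few second-stage solves?* The difficulty is that the solution is unknown. An algorithm works at other first-stage decisions, where exponentially many partitions may occur, however close these decisions are to the optimum.

Existing results do not settle the question. Sampling gives general bounds that are polynomial in $1/\varepsilon$ [21], and high accuracy is #P-hard in general [12]. The complexity results of [5, 9] concern second stages of bounded size. Adaptive partition methods [22, 20, 10] group the scenarios of a linear program by their optimal dual solutions at each iterate, so their work depends on the structure at nonoptimal decisions. The guarantees in [18] for learning active sets concern a given distribution of parameters, whereas the relevant distribution here depends on the unknown optimizer.

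### 1.1 Contributions

First, we answer the question affirmatively for every fixed $p$, under assumptions (A1)–(A4) below. Our algorithm reaches accuracy $\varepsilon$ after an expected number of subproblem solves that is linear in the number of partitions at the optimum, and polynomial in the size of the deterministic data and $\log(1/\varepsilon)$. It needs no strong convexity, nondegeneracy, or advance knowledge of the number of partitions. Its stopping rule is always correct. More generally, the count is linear in the size of any piecewise affine primal–dual certificate of comparable accuracy whose coefficients are at most singly exponential (Theorem 3.3). We know of no earlier bound of this kind, even for linear recourse.

Second, we identify the mechanism behind the bound. The partitions of the optimum need not be valid at another decision. However, a small multiple of their slacks can be mixed into a nearly optimal solution there. This creates room to move that solution from one scenario to others, and a linear program (LP) finds the room without knowing the partitions (Lemma 2.3).

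Third, we examine the limits of the result. One partition can suffice at the optimum while every other decision needs exponentially many. For $p=1$, our linear dependence of the running time on the number of partitions is conditionally optimal. If $p$ is not fixed, the problem is #P-hard even with two partitions.

Several ingredients come from elsewhere. Primal and dual decision rules are studied in [16]. Our symmetric neighborhoods are modeled on Macbeath regions, as used in polytope approximation [4]. Their multiplicative comparison with an unknown affine solution is close in spirit to [2]. We select scenarios by the error-proportional sampling of $k$-means++ [3], and analyze it as in [1].

Our result concerns a new algorithm and gives no rate for the algorithms of [8]. The polynomial factors are large, and we make no claim about practical performance.

### 1.2 Organization

Section 2 develops the solution properties of the second stage. Section 3 presents the algorithm and its analysis. Section 4 treats the limits of the guarantee, and Section 5 concludes. Appendix A contains the remaining proofs.

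## 2 Solution Properties of the Second-stage QP

We assume the following throughout.

**(A1)** The data are rational, all bounds are finite, and $\mathcal X\neq\emptyset$. The matrices $P,Q$ are positive semidefinite, and $D$ has full row rank.

**(A2)** The vector $\tilde\omega$ takes values in $[-1,1]^p$, with $p$ fixed. The functions $\xi,\underline y,\bar y$ are affine on $\mathbb R^p$. All other data are deterministic.

**(A3)** Problem (1b) is feasible for every $x\in\mathcal X$ and every $\omega$ in the support of $\tilde\omega$.

**(A4)** The law $\mathbb P$ of $\tilde\omega$ has a description of length $L_{\mathbb P}$. Given a rational polyhedron defined by strict and weak inequalities, the $\mathbb P$-integrals over it of the monomials of degree at most two can be computed exactly in polynomial time.

Assumption (A4) holds for rational scenario lists, and for densities that are rational polynomials on finitely many rational polytopes. Constants in $O(\cdot)$ and $\operatorname{poly}(\cdot)$ depend only on $p$.

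The dual of (1b) maximizes

$$g_D(\pi;x,\omega):=-\tfrac12u^\top Qu+(\xi(\omega)-Cx)^\top\lambda+\underline y(\omega)^\top\nu-\bar y(\omega)^\top\mu$$

over the set

$$\Pi:=\{\pi=(u,\lambda,\nu,\mu):\ D^\top\lambda+\nu-\mu-Qu=d,\ \ \nu,\mu\ge0\},$$

which does not depend on $(x,\omega)$. Write $s=(y-\underline y(\omega),\ \bar y(\omega)-y)$ for the slacks and $v=(\nu,\mu)$ for their multipliers. If $y$ is feasible at $(x,\omega)$ and $\pi\in\Pi$, then substituting for $d$ gives

$$g_P(y)-g_D(\pi;x,\omega)=s^\top v+\tfrac12\|y-u\|_Q^2, \tag{2}$$

where $\|z\|_Q^2=z^\top Qz$. We call (2) the *gap* of the pair. For fixed $(x,\omega)$ it is convex in $(y,\pi)$.

### 2.1 Partitions, Rules and Certificates

A *rule at $x'$* is an affine map $\omega\mapsto(y(\omega),\pi(\omega))$ that satisfies the primal equations at $(x',\omega)$ and the dual equations for every $\omega\in\mathbb R^p$. It is *valid* at $\omega$ if $s(\omega)\ge0$ and $v(\omega)\ge0$.

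Call a partition $(\mathsf L,\mathsf U,\mathsf I)$ of the second-stage variables *regular* if

$$\begin{bmatrix}Q_{\mathsf{II}}&-D_{\mathsf I}^\top\\ D_{\mathsf I}&0\end{bmatrix}$$

is nonsingular. As in [8], set $u=y$, fix $y_{\mathsf L}$ and $y_{\mathsf U}$ at their lower and upper bounds, and let $\nu$ vanish outside $\mathsf L$ and $\mu$ outside $\mathsf U$. The equations then determine a rule at each $x$. The partition is *optimal* at $(x,\omega)$ if this rule is valid at $\omega$, in which case its gap is zero. By Cramer's rule, the coefficients of these rules for $x\in\mathcal X$ are bounded by a computable number $R_0$ of polynomial bit length.

A *certificate of size $K$* consists of a point $x'\in\mathcal X$, rules $(y^j,\pi^j)_{j=1}^K$ at $x'$, and a random index $J$ such that rule $J$ is almost surely valid at $\tilde\omega$. It gives an upper bound and a lower model,

$$U':=f_0(x')+\mathbb E[g_P(y^J(\tilde\omega))]\ge f(x'),\qquad \phi'(x):=f_0(x)+\mathbb E[g_D(\pi^J(\tilde\omega);x,\tilde\omega)]\le f(x).$$

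The *gap of the certificate* is $U'-\min_{\mathcal X}\phi'$.

**Proposition 2.1.**

*(a) Whenever (1b) is feasible, some regular partition is optimal.*

*(b) Let $x^*$ solve (1). The regular partitions that are optimal at $(x^*,\tilde\omega)$ with positive probability form a certificate of gap zero.*

*(c) If the multiplier $\lambda$ at $(x^*,\tilde\omega)$ is almost surely unique, the same holds for every collection of regular partitions that almost surely contains an optimal one.*

Let $K^*$ be the smallest number of regular partitions that form a certificate of gap zero. By (b), it is at most the number of partitions that occur at any one optimal decision.

### 2.2 Solution Recovery using Linear Programming

The polyhedron on which a partition is optimal at a nonoptimal $x$ can be tiny. We instead look for a large set of scenarios on which one affine formula is *nearly* optimal.

From a rational $LDL^\top$ factorization, compute a rational matrix $G$ with at most $n_2$ rows such that $G^\top G\preceq\frac12Q\preceq4G^\top G$. Then

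$$\|Gz\|_\infty^2\le\tfrac12\|z\|_Q^2\le4n_2\|Gz\|_\infty^2. \tag{3}$$

Put $\gamma:=p2^p$. Let $(\hat y,\hat\pi)$, with $\hat u=\hat y$, be an optimal pair at $(x,\hat\omega)$. Denote its slacks and multipliers by $\hat s,\hat v$. For an integer power of four $t$, consider the following linear system in $z=(y,\pi)$, $\Delta z=(\Delta y,\Delta\pi)$ and $w\in\mathbb R^p$:

$$\begin{aligned}&y\pm\Delta y\ \text{ is feasible at }(x,\hat\omega\pm w),\qquad \pi\pm\Delta\pi\in\Pi,\qquad \|w\|_\infty\le2\gamma,\\ &s^\top\hat v+\hat s^\top v\le t,\\ &\|G(y-\hat y)\|_\infty,\quad \|G(u-\hat y)\|_\infty,\quad \|G(\Delta y-\Delta u)\|_\infty\ \le\ \sqrt t.\end{aligned} \tag{4}$$

Here $s$ is the slack of $y$ at $\hat\omega$. The first line makes $z$ feasible at $(x,\hat\omega)$, and its sign conditions read $|\Delta s|\le s$ and $|\Delta v|\le v$. Let $B_t$ be the projection of (4) onto $w$. It is a polytope, symmetric about the origin.

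**Algorithm 1** (Recovery at $(x,\hat\omega)$ with level $t$)

1. For $i=1,\dots,p$, maximize $w_i$ subject to (4) and $w_1=\dots=w_{i-1}=0$. Call the solution $(z^i,\Delta z^i,w^i)$. If the maximum is zero, set $\Delta z^i=0$ and $w^i=0$.
2. Return the region $\mathcal S=\{\hat\omega+\sum_i\alpha_iw^i:|\alpha_i|\le1/p\}$ and the map
$$z\Big(\hat\omega+\sum_i\alpha_iw^i\Big):=\frac1p\sum_iz^i+\sum_i\alpha_i\Delta z^i.$$

The nonzero $w^i$ are linearly independent, so the map is well defined and affine.

**Lemma 2.2.** *We have $\mathcal S\supseteq\hat\omega+B_t/\gamma$. For every $\omega\in\mathcal S$, the recovered dual solution $\pi(\omega)$ lies in $\Pi$, and*

$$0\le h(x,\omega)-g_D(\pi(\omega);x,\omega)\le44n_2t.$$

*Proof.* Suppose that $w\in2^{i-1}B_t$ has its first $i-1$ coordinates equal to zero. By symmetry and the choice of $w^i$, subtracting $\alpha w^i$ for some $|\alpha|\le2^{i-1}$ clears coordinate $i$. The result lies in $2^iB_t$. By induction, every $w\in B_t$ is a combination of the $w^i$ with coefficients at most $2^p$ in absolute value. This proves the inclusion.

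The point $z(\omega)$ is the average of the points $z^i+p\alpha_i\Delta z^i$, which are feasible at $(x,\hat\omega+p\alpha_iw^i)$. Hence it is feasible at $(x,\omega)$.

Applying (2) to $(y,\hat\pi)$ and to $(\hat y,\pi)$ shows that a feasible pair at $(x,\hat\omega)$ has gap

$$s^\top\hat v+\hat s^\top v+\tfrac12\|y-\hat y\|_Q^2+\tfrac12\|u-\hat y\|_Q^2. \tag{5}$$

By (3) and (4), each $z^i$ has gap at most $9n_2t$. By convexity, so does their average $z(\hat\omega)$.

In passing from $\hat\omega$ to $\omega$, every slack and multiplier at most doubles. The vector $y-u$ changes by some $e$ with $\|Ge\|_\infty\le\sqrt t$. By (2), the gap at $\omega$ is at most $4\cdot9n_2t+\|e\|_Q^2\le44n_2t$. Weak duality completes the proof. ∎

The next lemma is the key step. It shows that a rule at a *different* first-stage decision forces $B_t$ to be large.

**Lemma 2.3.** *Let $x=(1-\eta)x^++\eta x'$ with $\eta\in(0,1)$, and let (1b) be feasible at $(x^+,\hat\omega)$. Let $(y',\pi')$ be a rule at $x'$ that is valid at $\hat\omega$. Define*

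$$\rho(\omega):=\big[h(x^+,\omega)-g_D(\pi'(\omega);x^+,\omega)\big]+\big[g_P(y'(\omega))-g_D(\pi'(\omega);x',\omega)\big]. \tag{6}$$

*Suppose that $\beta\in(0,1]$, $t\ge\beta\rho(\hat\omega)$ and $\|w\|_\infty\le2\gamma$. If the increments of the rule from $\hat\omega$ to $\hat\omega+w$ satisfy*

$$|\Delta s'|\le\beta\eta\,s'(\hat\omega),\qquad|\Delta v'|\le\beta\eta\,v'(\hat\omega),\qquad\|G(\Delta y'-\Delta u')\|_\infty\le\sqrt t, \tag{7}$$

*then $w\in B_t$.*

*Proof.* Let $y^+$ be optimal at $(x^+,\hat\omega)$. Then $y^\circ:=(1-\eta)y^++\eta y'(\hat\omega)$ is feasible at $(x,\hat\omega)$, with slacks at least $\eta s'(\hat\omega)$.

The function $g_P$ is convex, $g_D$ is affine in $x$, and both brackets in (6) are nonnegative at $\hat\omega$. So the pair $(y^\circ,\pi'(\hat\omega))$ has gap at most $\rho(\hat\omega)$ at $(x,\hat\omega)$. Consequently

$$z:=(1-\beta)(\hat y,\hat\pi)+\beta\,(y^\circ,\pi'(\hat\omega))$$

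has gap at most $t$. It also satisfies $s\ge\beta\eta s'(\hat\omega)$ and $v\ge\beta v'(\hat\omega)$.

Take $\Delta z$ to be the increment of the rule. Since $C$ is deterministic, the equations for an increment do not involve the first-stage decision. Thus (7) gives the first line of (4), as well as the bound on $\Delta y-\Delta u$. The other constraints follow from (3) and (5). ∎

## 3 An Inexact Cutting-Plane Algorithm for 2-SQP

The algorithm receives a tolerance $\varepsilon\in(0,1]$ and a number $R\ge R_0$. Let $L$ be the total encoding length of $\varepsilon$, $R$ and the deterministic data of (1). The description of $\mathbb P$ is not counted in $L$.

For the analysis, fix a certificate with $K$ rules, coefficients at most $R$ in absolute value, and gap at most $\varepsilon/2$. The algorithm knows neither this certificate nor $K$.

We will widen each second-stage bound by a small $\delta\le1$. Choose a computable $\Lambda=2^{\operatorname{poly}(L)}$ with the following properties, for all such $\delta$, all $x\in\mathcal X$ and all $\omega\in[-1,1]^p$.

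- It bounds $|f|$, and $|h|$ where finite.
- It bounds $|g_P|$, $|g_D|$ and the entries of $s$, $v$ and $G(y-u)$, for all regular partitions and all rules with coefficients at most $R+1$.
- It bounds the sup-norm Lipschitz constants in $\omega$ of $h$ and of these quantities.

The claims about $h$ follow from Proposition 2.1(a). Indeed, the convex domain of $h(x,\cdot)$ is covered by finitely many polyhedra, on each of which $h$ is the value of one partition's rule.

Now widen the bounds by $\delta:=\varepsilon/(12n_2\Lambda)$. This has three consequences.

1. The function $f$ decreases by at most $2n_2\Lambda\delta\le\varepsilon$, by weak duality with the multipliers of an optimal partition.
2. The second stage is feasible within distance $\delta/\Lambda$ of the support, since the rule of an optimal partition stays primal feasible there.
3. Add $\delta$ to every entry of $\nu^j$ and $\mu^j$. This gives a certificate for the widened problem whose selected rule satisfies $\delta\le s,v\le\Lambda$. Its dual values have decreased by at most $6n_2\Lambda\delta$, so its gap is at most $\varepsilon$.

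Until Theorem 3.3, the symbols $f$, $f^*$, $h$ and the certificate refer to the widened problem.

### 3.1 Inexact Procedure for Generating Minorants

Given $\theta,\eta\in(0,1)$, set

$$\beta:=\frac{\theta}{2112\,n_2},\qquad\kappa:=\frac{\beta\eta}{4\gamma},\qquad\sigma:=\frac{\kappa\delta\beta\varepsilon}{4\Lambda}.$$

The procedure maintains a library. Each entry has a region, a tolerance, and, for each $\omega$ in the region, an affine minorant of $h(\cdot,\omega)$ whose error at $x$ is at most the tolerance. Every scenario uses an entry of least tolerance among those whose regions contain it. We denote this tolerance by $\tau(\omega)$. The choice plays the role of the argmax step in [8].

**Algorithm 2** (Minorant at $x$ with budget $M$)

1. Start with one entry, having region $\mathbb R^p$, minorant $-\Lambda$ and tolerance $2\Lambda$.
2. Repeat $M$ times:
   - Draw $\omega$ from a law whose density with respect to $\mathbb P$ is at least $\tau/(2\mathbb E[\tau])$. Round it to a grid point $\hat\omega\in[-1,1]^p$ within distance $\sigma$.
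   - Solve (1b) at $(x,\hat\omega)$.
   - For each power of four $t\in[\beta\varepsilon,\Lambda]$, run Algorithm 1. Add its region, with minorants $g_D(\pi(\omega');\cdot,\omega')$ and tolerance $44n_2t$.
3. Let $\phi_x$ be the tangent of $f_0$ at $x$ plus the expected minorant. Let $U_x:=\phi_x(x)+\mathbb E[\tau]$.
4. Round $\phi_x$ downward on $\mathcal X$ and $U_x$ upward to polynomially many bits, increasing $U_x-\phi_x(x)$ by at most $\theta\varepsilon/2$. Return both.

By Lemma 2.2, every outcome satisfies

$$\phi_x\le f\ \text{ on }\mathcal X,\qquad f(x)\le U_x. \tag{8}$$

### 3.2 Master Procedure

Pass to coordinates on the affine hull of $\mathcal X$, and add dummy variables if necessary. Then $\mathcal X$ is full-dimensional in $\mathbb R^n$ with $2\le n\le n_1+2$, and its volume is at least $2^{-\operatorname{poly}(L)}$.

We use the shallow-cut ellipsoid method [11, Section 3.3]. It starts from a ball containing $\mathcal X$ and presents rational ellipsoids $E=\{a+H^{1/2}z:\|z\|_2\le1\}$. Given $g\ne0$, it produces a next ellipsoid containing all points of $E$ with

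$$g^\top x\le g^\top a+(n+1)^{-1}\sqrt{g^\top Hg}.$$

For any threshold $2^{-\operatorname{poly}(L)}$, the volume falls below it within $\operatorname{poly}(L)$ steps. All the ellipsoids have encoding length $\operatorname{poly}(L)$.

Let $T$ be the least integer with $4^{T-1}\ge2\Lambda/\varepsilon$, and put

$$\theta:=\frac1{40n(n+1)},\qquad\eta:=\frac1{28n(n+1)T}. \tag{9}$$

**Algorithm 3.** Perform the following *run* for $M=1,2,4,\dots$. Initialize a lower model $\check f\equiv-\Lambda$, an upper bound $U=\Lambda$ and an incumbent $\hat x\in\mathcal X$. Start the ellipsoid method, and treat each ellipsoid as follows.

1. Compute a rational $F$ with $\frac14H\preceq FF^\top\preceq H$. Define
$$\mathcal C:=\operatorname{conv}\{\pm Fe_1,\dots,\pm Fe_n\},\qquad X_j:=a+\frac{1+j/T}{2(n+1)}\,\mathcal C\quad(0\le j\le T).$$
2. If a vertex of $X_T$ violates an inequality of $\mathcal X$, supply its normal and proceed to the next ellipsoid.
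3. Run Algorithm 2 at $a$ and at all vertices of $X_0,\dots,X_{T-1}$. For each such $x$, replace $\check f$ by $\max\{\check f,\phi_x\}$. If $U_x<U$, set $U=U_x$ and $\hat x=x$.
4. If $U-\min_{\mathcal X}\check f\le\varepsilon$, return $\hat x$ with the bounds $\min_{\mathcal X}\check f$ and $U+\varepsilon$.
5. If one of these vertices has $\phi_x(x)>U$, supply $\nabla\phi_x$. Otherwise abandon the run.

### 3.3 Complexity Analysis

We first show that Algorithm 2 attains small relative error with a budget linear in $K$. Recall that $x'$ is the first-stage point of the certificate.

**Lemma 3.1.** *With the parameters (9), there is a number $M_0\le K\operatorname{poly}(L)$ with the following property. If $x=(1-\eta)x^++\eta x'$ with $x^+\in\mathcal X$, and $M\ge8M_0$, then*

$$U_x-\phi_x(x)\le\theta\,\big(f(x^+)-f^*+\varepsilon\big) \tag{10}$$

*with probability at least $1-e^{-M/32}$.*

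*Proof.* Let $\rho_j$ be the function (6) for rule $j$, and put $W:=f(x^+)-f^*+\varepsilon$. The certificate has gap at most $\varepsilon$, so

$$\mathbb E[\rho_J(\tilde\omega)]=[f(x^+)-\phi'(x^+)]+[U'-\phi'(x')]\le f(x^+)-f^*+2\varepsilon. \tag{11}$$

*Step 1: classes.* Consider pairs $(\omega,j)$ with $\omega$ in the support and $s^j(\omega),v^j(\omega)\ge\delta$. These include $(\tilde\omega,J)$ almost surely. Let $t(\omega,j)$ be the least power of four that is at least $\beta(\rho_j(\omega)+\varepsilon)$. Since $0\le\rho_j(\omega)\le4\Lambda$, it is one of the levels used in Algorithm 2.

For fixed $j$ and $t$, subdivide $\mathbb R^p$ by the following hyperplanes.

- An entry of $s^j$ or $v^j$ equals $\delta(1+\kappa)^i\le\Lambda$ for an integer $i\ge0$.
- An entry of $G(y^j-u^j)$ equals an integer multiple of $\kappa\sqrt t$ of absolute value at most $\sqrt{t/\beta}$.

There are $\operatorname{poly}(L)$ such hyperplanes. As $p$ is fixed, their arrangement has $\operatorname{poly}(L)$ faces. Put two pairs in one *class* if they share $j$, $t$ and the face. The number of classes is at most some $M_0\le K\operatorname{poly}(L)$ that does not depend on $x$.

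*Step 2: one solve covers a class.* Let $(\omega,j)$ and $(\omega',j)$ belong to one class, and let $\hat\omega$ be the rounding of $\omega$.

Every entry $\psi$ of $s^j$ or $v^j$ satisfies $|\psi(\omega')-\psi(\omega)|\le\kappa\psi(\omega)$. By the choice of $\sigma$, it also satisfies $|\psi(\hat\omega)-\psi(\omega)|\le\kappa\delta\le\kappa\psi(\omega)$. Thus rule $j$ is valid at $\hat\omega$, and

$$|\psi(\omega')-\psi(\hat\omega)|\le4\kappa\,\psi(\hat\omega).$$

By (2), (3) and (6), the entries of $G(y^j-u^j)$ at $\omega$ and $\omega'$ are at most $\sqrt{t/\beta}$ in absolute value. They therefore differ by at most $\kappa\sqrt t$ between $\omega$ and $\omega'$, and by at most $2\kappa\sqrt t$ between $\hat\omega$ and $\omega'$.

It follows that $w:=\gamma(\omega'-\hat\omega)$ satisfies (7) and $\|w\|_\infty\le2\gamma$. Moreover, (1b) is feasible at $(x^+,\hat\omega)$, and $\rho_j(\hat\omega)\le\rho_j(\omega)+4\Lambda\sigma\le t/\beta$. Lemma 2.3 gives $w\in B_t$, and Lemma 2.2 gives $\omega'\in\mathcal S$. Hence, once $\omega$ has been drawn,

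$$\tau(\omega')\le44n_2t\le176n_2\beta\,(\rho_j(\omega')+\varepsilon). \tag{12}$$

*Step 3: sampling.* For the analysis only, attach to each draw $\omega$ an index from the conditional law of $J$ given $\tilde\omega=\omega$. Call a class *hit* once such a pair falls in it. By (11) and (12), the hit classes contribute at most

$$176n_2\beta\cdot3W=\theta W/4$$

to $\mathbb E[\tau]$. As long as $\mathbb E[\tau]>\theta W/2$, at least half of $\mathbb E[\tau]$ comes from the other classes. The next draw then hits a new class with conditional probability at least $1/4$.

The function $\tau$ never increases, and at most $M_0\le M/8$ draws can hit new classes. So the probability that $\mathbb E[\tau]>\theta W/2$ at the end is at most

$$\Pr[\operatorname{Bin}(M,1/4)\le M/8]\le e^{-M/32},$$

by Hoeffding's inequality. The final rounding adds at most $\theta W/2$. ∎

The error in (10) involves $f(x^+)$, which may be far larger than $f(x)$. The nested sets $X_j$ overcome this difficulty.

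**Lemma 3.2.** *Each run of Algorithm 3 calls Algorithm 2 at most $N_0=\operatorname{poly}(L)$ times. If $M\ge8M_0$, the run stops in Step 4 with probability at least $1-N_0e^{-M/32}$.*

*Proof.* Let $Z:=\{x\in\mathcal X:\check f(x)\le U\}$. This set can only shrink, and by (8) it contains every minimizer of $\check f$ on $\mathcal X$. Each supplied cut separates $Z$ from a point of $a+(E-a)/(n+1)$. Hence $Z\subseteq E$ throughout.

Let $\check x$ minimize $\check f$ on $\mathcal X$. Until the stopping test succeeds, $\check f(\check x)<U-\varepsilon$. Since $|\check f|\le\Lambda$, convexity gives

$$Z\supseteq\check x+\frac{\varepsilon}{2\Lambda}(\mathcal X-\check x).$$

The volume of $E$ therefore stays above $2^{-\operatorname{poly}(L)}$, which bounds the length of the run.

*Lemma 3.1 applies to every call.* At the start of Step 3,

$$\check f(x')\le f(x')\le f^*+\varepsilon\le U+\varepsilon.$$

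So the midpoint of $x'$ and $\check x$ lies in $Z$, which implies $x'-a\in3(E-a)$. Since $E-a\subseteq2n\mathcal C$, we have $x-x'\in7n\mathcal C$ for every $x\in X_j$. For $j<T$, the choice of $\eta$ now gives

$$x^+:=x+\frac{\eta}{1-\eta}(x-x')\in X_{j+1}\subseteq\mathcal X.$$

By a union bound, (10) holds in all calls with the stated probability. Assume that it does.

*The run is not abandoned.* Put $V_j:=\max_{X_j}f-f^*$ and $e_j:=\theta(V_{j+1}+\varepsilon)$. By (10), $U_x-\phi_x(x)\le e_j$ at $a$ and at every vertex of $X_j$.

Suppose that no vertex has $\phi_x(x)>U$. Then every vertex $x$ of $X_j$, $j<T$, satisfies

$$f(x)\le U+e_j\le\phi_a(a)+2e_j.$$

By convexity, $\phi_a\le f\le\phi_a(a)+2e_j$ on all of $X_j$. This set is symmetric about $a$, and $E-a\subseteq4n(n+1)(X_j-a)$. As $\phi_a$ is affine and the updated model is minimized in $E$,

$$f^*\ge\min_{\mathcal X}\check f\ge\min_E\phi_a\ge\phi_a(a)-8n(n+1)e_j.$$

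Both $V_j$ and $U-\min_{\mathcal X}\check f$ are consequently at most

$$10n(n+1)e_j=\tfrac14(V_{j+1}+\varepsilon).$$

Starting from $V_T\le2\Lambda$, this recursion gives $V_1\le\varepsilon/3+4^{1-T}\cdot2\Lambda\le4\varepsilon/3$. Taking $j=0$ yields $U-\min_{\mathcal X}\check f<\varepsilon$. So the run has already stopped in Step 4. ∎

We now return to the original problem.

**Theorem 3.3.** *Assume (A1)–(A4). Algorithm 3 stops with probability one. Its output always satisfies*

$$\underline f\le f^*\le f(\hat x)\le\bar f\le\underline f+2\varepsilon,$$

*where $\underline f$ and $\bar f$ are the returned bounds. If (1) has a certificate with $K$ rules, coefficients at most $R$ in absolute value, and gap at most $\varepsilon/2$, then the following hold.*

*(a) The expected number of second-stage QPs and recovery LPs solved is at most $K\operatorname{poly}(L)$.*

*(b) The expected running time is polynomial in $K$, $L$ and $L_{\mathbb P}$.*

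*(c) If $p=1$, the expected running time is at most $K\operatorname{poly}(L+L_{\mathbb P})$.*

*Proof.* The bounds follow from (8) and Step 4, since widening lowers $f$ by at most $\varepsilon$. By Proposition 2.1, a suitable certificate always exists, and we may assume $K\le3^{n_2}$.

A run with budget $M$ solves $M\operatorname{poly}(L)$ subproblems. Put $M^*:=\max\{8M_0,\ 32\ln(4N_0)\}$. By Lemma 3.2, a run with $M\ge2^iM^*$ fails with probability at most $4^{-2^i}$. The final budget is thus almost surely finite, and its moment of any fixed order $q$ is $O((M^*)^q)$. Since $M^*\le K\operatorname{poly}(L)$, this proves (a). Parts (b) and (c) follow from the cost of Algorithm 2, established in Section 3.4. ∎

Taking $R=R_0$ and halving the tolerance gives the answer to our question.

**Corollary 3.4.** *Under (A1)–(A4), a certified $\varepsilon$-optimal solution of (1) can be found with an expected $K^*\operatorname{poly}(L)$ subproblem solves. The expected running time is polynomial in $K^*$, the input length and $\log(1/\varepsilon)$.*

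### 3.4 Implementational Details

The points $x$ and $\hat\omega$ have $\operatorname{poly}(L)$ bits. Each subproblem can therefore be solved exactly in $\operatorname{poly}(L)$ time [11, 15].

Every stored region is a possibly lower-dimensional parallelepiped in $\mathbb R^p$. Since $p$ is fixed, the arrangement of their defining hyperplanes has size polynomial in $M$ and $L$. With a fixed rule for ties, the selected entry is constant on each face.

To draw $\hat\omega$, we weight each face by its tolerance times its probability, round each positive weight up to a power of two, and select a face in proportion to these weights. This gives the density required in Algorithm 2. We then select a grid cell from the conditional law on that face, by bisection using (A4). The point $\omega$ itself is needed only in the analysis.

On each face, the selected minorant is quadratic in $\omega$, so (A4) gives its integral. Algorithm 2 thus takes time polynomial in $M$, $L$ and $L_{\mathbb P}$.

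For $p=1$, the faces are points and open intervals. We keep one balanced search tree of faces for each tolerance, with subtree weights for sampling. A new entry creates at most four new faces and takes over the faces of larger tolerance in its region. The tolerance of a face can drop only $\operatorname{poly}(L)$ times. There are therefore $M\operatorname{poly}(L)$ tree operations and calls to (A4). Rounding each integral before summation keeps all numbers short. The total time is $M\operatorname{poly}(L+L_{\mathbb P}+\log M)$.

## 4 Limits of the Guarantee

### 4.1 Partitions Away from the Optimum

Corollary 3.4 cannot be obtained by collecting the optimal partitions at the iterates.

**Proposition 4.1.** *For every $m\ge1$ there is a linear instance with $p=n_1=1$, $n_2=3m$ and $\tilde\omega$ uniform on $[0,1]$, for which $K^*=1$. At every nonoptimal $x$, at least $2^m$ regular partitions are needed to solve almost all scenarios.*

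### 4.2 Dependence on the Number of Partitions

**Proposition 4.2.** *For linear instances with one uniform random variable, computing $f^*$ to polynomially many bits is #P-hard. Suppose that, for some $\zeta\in(0,1)$, it can be computed within $\varepsilon$ in expected time $(K^*)^{1-\zeta}\operatorname{poly}(L)$. Then the satisfying assignments of a CNF formula with $m$ variables and $k$ clauses can be counted in expected time $2^{(1-\zeta)m}\operatorname{poly}(m,k)$.*

The latter would refute the randomized strong exponential time hypothesis [14]. Under that hypothesis, the exponent of $K$ in Theorem 3.3(c) is optimal.

Both constructions use the sawtooth approximation of a parabola [24]. Exponentially long parametric paths, and their use to encode hard problems, are known from [17, 7].

### 4.3 Dependence on the Number of Random Variables

Hanasusanto, Kuhn and Wiesemann [12] show that it is #P-hard to compute $\mathbb E[\max\{\alpha^\top\tilde\omega-\alpha_0,0\}]$ to polynomially many bits, where $\tilde\omega$ is uniform on a cube of variable dimension. This is the expected value of

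$$\min\{y_1:\ y_1-y_2=\alpha^\top\omega-\alpha_0,\ y\ge0\},$$

to which inactive upper bounds can be added. Two partitions suffice for this problem. Hence the running time in Corollary 3.4 cannot also be polynomial in $p$, unless #P problems can be solved in expected polynomial time.

## 5 Conclusions

For a fixed number of random variables, and under (A1)–(A4), the effort needed to solve a 2-SQP is controlled by the active sets of its solution. The algorithm never has to identify those active sets. Their existence guarantees that nearly optimal solutions at the queried decisions can be reused over large sets of scenarios.

Two questions remain open. The first is whether the technology matrix $C$ may be random, a case that Lemma 2.3 does not cover. The second is whether the running time, like the number of solves, can be made linear in $K^*$ for $p\ge2$.

## A Omitted Proofs

*Proof of Proposition 2.1.* (a) The KKT points $(y,\lambda,\nu,\mu)$ of (1b) form a nonempty polyhedron, namely the product of the primal solution set and the multiplier set. It contains no line, because $y$ is bounded, $\nu,\mu\ge0$, and $D$ has full row rank. Take a vertex. Let $\mathsf F$ index the variables strictly between their bounds, and let $\mathsf B:=\{i:\nu_i+\mu_i>0\}$.

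Each of the following holds, since otherwise the vertex could be perturbed in two opposite directions.

- No index has both $\nu_i>0$ and $\mu_i>0$.
- No nonzero vector $e$ supported on $\mathsf F$ has $De=0$ and $Qe=0$.
- No nonzero $\Delta\lambda$ has $D^\top\Delta\lambda$ supported on $\mathsf B$.

By the last property, the columns of $D$ outside $\mathsf B$ have full row rank. Enlarge $\mathsf F$ by such columns, each increasing the rank, to a set $\mathsf I$ for which $D_{\mathsf I}$ has full row rank. Every null vector of $D_{\mathsf I}$ is then supported on $\mathsf F$.

Suppose that $Q_{\mathsf{II}}e=D_{\mathsf I}^\top\Delta\lambda$ and $D_{\mathsf I}e=0$. Extending $e$ by zeros gives $e^\top Qe=0$, so $Qe=0$. Hence $e=0$, and then $\Delta\lambda=0$. The matrix defining regularity is thus nonsingular. Assign each index outside $\mathsf I$ to a bound that it attains, respecting its positive multiplier if it has one. The resulting partition reproduces the vertex, so it is optimal.

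(b) Fix $w\in\mathcal X-x^*$ and $\omega$ in the support. By (a), one regular partition is optimal at $(x^*+t_kw,\omega)$ along a sequence $t_k\downarrow0$. By continuity it is also optimal at $(x^*,\omega)$. Its multipliers $\lambda_k$ satisfy, by weak duality,

$$\frac{h(x^*+t_kw,\omega)-h(x^*,\omega)}{t_k}\le-\lambda_k^\top Cw.$$

So the directional derivative of $h(\cdot,\omega)$ at $x^*$ along $w$ is at most the maximum of $-\lambda^\top Cw$ over the partitions optimal at $(x^*,\omega)$. The difference quotients are uniformly bounded, because the multipliers of all regular partitions are. We may therefore take expectations.

Let $\mathcal G$ be the set of vectors $\nabla f_0(x^*)-C^\top\mathbb E[\lambda^J(\tilde\omega)]$, where $J$ ranges over randomized selections of optimal partitions. It is convex and compact, being a continuous linear image of the weak\*-compact convex set of conditional laws of $J$. Optimality of $x^*$ gives

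$$\max_{g\in\mathcal G}g^\top w\ge0\qquad\text{for all }w\in\mathcal X-x^*.$$

By the minimax theorem, one $g\in\mathcal G$ serves all $w$. For the corresponding selection, $\phi'$ is convex, $\nabla\phi'(x^*)=g$, and $\phi'(x^*)=f(x^*)=U'$. The gap is therefore zero. Partitions that are optimal with probability zero can be discarded.

(c) Any selection from the collection gives the same $\mathbb E[\lambda^J(\tilde\omega)]$, and hence the same value and gradient of $\phi'$ at $x^*$. ∎

*Proof of Proposition 4.1.* Let $\mathcal X=[0,1]$, $f_0(x)=2x$ and $z_0:=\omega$. The second stage minimizes $-\sum_{j=1}^m4^{-j}z_j$ subject to

$$a_j=2z_{j-1}-z_j\ge0,\qquad b_j=2(x-z_{j-1})-z_j\ge0\qquad(1\le j\le m).$$

All other bounds are $\pm2^{m+3}$. They are inactive at the greedy solution

$$\hat z_j=\min\{2\hat z_{j-1},\,2(x-\hat z_{j-1})\}.$$

For any feasible point put $r_j:=\min\{a_j,b_j\}$. The greedy map is 2-Lipschitz, so induction gives

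$$|z_j-\hat z_j|\le\sum_{i\le j}2^{j-i}r_i,\qquad z_j-\hat z_j\le-r_j+\sum_{i<j}2^{j-i}r_i.$$

Consequently

$$\sum_j4^{-j}(\hat z_j-z_j)\ge\sum_i2^{-m-i}r_i\ge4^{-m}\|r\|_1, \tag{13}$$

and the greedy solution is the unique optimum.

Each $\hat z_j$ is $(2^{j+1}-2)$-Lipschitz in $x$. The Lipschitz constant of $h(\cdot,\omega)$ is thus less than 2, and $x^*=0$ is the only solution of (1). At $x=0$ and every $\omega>0$, the variables at their bounds are exactly $b_1,a_2,\dots,a_m$. Hence $K^*=1$.

For $x>0$, the greedy map is the tent map on $[0,x]$. Each of the $2^m$ ways of making exactly one of $a_j,b_j$ zero for every $j$ occurs on an open interval of length $2^{-m}x$. These solutions are nondegenerate, so they require distinct partitions. ∎

*Proof of Proposition 4.2.* Use the same construction with $\mathcal X=\{1\}$ and $f_0=0$. Every $\hat z_j$ is uniform on $[0,1]$. The greedy slacks are

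$$a_j=4(\hat z_{j-1}-\tfrac12)_+,\qquad b_j=4(\tfrac12-\hat z_{j-1})_+,$$

and their pattern of zeros is a uniformly random assignment of $m$ Boolean variables.

Take a CNF formula with $k$ clauses, each containing every variable at most once. Represent positive literals by $a_j$ and negative literals by $b_j$. Let $q_i$ be the sum of the literals in clause $i$. Add a variable $z_*$ with cost $\chi:=8^{-m}/(4m)$ and constraints

$$z_*\ge0,\qquad z_*\ge\vartheta-q_i\quad(1\le i\le k),\qquad\text{where }\vartheta:=2^{-m}/m.$$

Slack variables and inactive bounds put this problem in the form (1b).

A departure from the greedy solution changes each $q_i$ by at most $3m2^m\|r\|_1$. By (13), the greedy solution remains optimal. Thus

$$f^*=-\tfrac12\sum_j4^{-j}+\chi\,\mathbb E[z_*].$$

The optimal $z_*$ lies in $[0,\vartheta]$, and it equals $\vartheta$ on falsifying assignments. On satisfying assignments it is zero unless $|\hat z_{j-1}-\frac12|<\vartheta/4$ for some $j$. That event has probability at most $2^{-m-1}$. If $N$ assignments falsify the formula, then

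$$N\le2^m\,\mathbb E[z_*]/\vartheta\le N+\tfrac12.$$

So $f^*$, known within $\chi\vartheta2^{-m}/5$, determines $N$.

Finally, consider the partitions obtained by choosing one of the $2^m$ patterns and making one of the $k+1$ constraints on $z_*$ active. Each is regular, since its equations are triangular. Each is dual feasible: when the other $k$ constraints are dropped, it gives the nondegenerate optimum on the interval of its pattern, again by (13). One of them is primal feasible at every $\omega$. As $\mathcal X$ is a single point, they form a certificate of gap zero. Hence $K^*\le(k+1)2^m$, and both claims follow. ∎

## References

[1] A. Aggarwal, A. Deshpande, and R. Kannan, *Adaptive sampling for k-means clustering*, in Proceedings of APPROX-RANDOM, 2009.

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh, *Interior point methods are not worse than simplex*, in Proceedings of FOCS, 2022.

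[3] D. Arthur and S. Vassilvitskii, *k-means++: The advantages of careful seeding*, in Proceedings of SODA, 2007.

[4] S. Arya, G. D. da Fonseca, and D. M. Mount, *On the combinatorial complexity of approximating polytopes*, Discrete & Computational Geometry, 58 (2017).

[5] C. Buchheim, *On the complexity of two-stage stochastic linear optimization with small second stage*, arXiv:2605.25028, 2026.

[6] W. de Oliveira and C. Sagastizábal, *Level bundle methods for oracles with on-demand accuracy*, Optimization Methods and Software, 29 (2014).

[7] Y. Disser and M. Skutella, *The simplex algorithm is NP-mighty*, in Proceedings of SODA, 2015.

[8] N. Fadavi and H. Gangammanavar, *Active set-based inexact proximal bundle algorithm for stochastic quadratic programming*, preprint, 2024.

[9] M. Forcier, S. Gaubert, and V. Leclère, *Exact quantization of multistage stochastic linear problems*, SIAM Journal on Optimization, 34 (2024).

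[10] M. Forcier and V. Leclère, *Generalized adaptive partition-based method for two-stage stochastic linear programs: Geometric oracle and analysis*, Operations Research Letters, 50 (2022).

[11] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[12] G. A. Hanasusanto, D. Kuhn, and W. Wiesemann, *A comment on "Computational complexity of stochastic programming problems"*, Mathematical Programming, 159 (2016).

[13] J. L. Higle and S. Sen, *Stochastic decomposition: An algorithm for two-stage linear programs with recourse*, Mathematics of Operations Research, 16 (1991).

[14] R. Impagliazzo and R. Paturi, *On the complexity of k-SAT*, Journal of Computer and System Sciences, 62 (2001).

[15] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, *The polynomial solvability of convex quadratic programming*, USSR Computational Mathematics and Mathematical Physics, 20 (1980).

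[16] D. Kuhn, W. Wiesemann, and A. Georghiou, *Primal and dual linear decision rules in stochastic and robust optimization*, Mathematical Programming, 130 (2011).

[17] K. G. Murty, *Computational complexity of parametric linear programming*, Mathematical Programming, 19 (1980).

[18] S. Misra, L. Roald, and Y. Ng, *Learning for constrained optimization: Identifying optimal active constraint sets*, INFORMS Journal on Computing, 34 (2022).

[19] W. Oliveira, C. Sagastizábal, and S. Scheimberg, *Inexact bundle methods for two-stage stochastic programming*, SIAM Journal on Optimization, 21 (2011).

[20] C. Ramírez-Pico and E. Moreno, *Generalized adaptive partition-based method for two-stage stochastic linear programs with fixed recourse*, Mathematical Programming, 196 (2022).

[21] A. Shapiro and A. Nemirovski, *On complexity of stochastic programming problems*, in Continuous Optimization, Springer, 2005.

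[22] Y. Song and J. Luedtke, *An adaptive partition-based approach for solving two-stage stochastic programs with fixed recourse*, SIAM Journal on Optimization, 25 (2015).

[23] R. J.-B. Wets, *Large scale linear programming techniques*, in Numerical Techniques for Stochastic Optimization, Springer, 1988.

[24] D. Yarotsky, *Error bounds for approximations with deep ReLU networks*, Neural Networks, 94 (2017).
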